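\documentclass[a4paper,11pt]{amsart}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bE}{\bar{\mathbb{E}}}
\newcommand{\HESS}{\mathrm{Hess}\,}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Energy error and force error in molecular dynamics]{The sharp trade-off between energy error and force error for learned potentials in molecular dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A learned potential with root mean square energy error $\eps$ and force error $\kappa$, in the Gibbs density, gives molecular dynamics correlation observables with error $\cO(\eps+\eps^{1/2}\kappa^{3/2})$, provided the exact potential has a bounded Hessian and the error in the potential is bounded and supported in a fixed ball. For every such exact potential, in dimension at least two, the bound is attained up to a constant factor until it reaches order one. Hence force errors below $\eps^{1/3}$ do not affect the worst case rate, and as $\eps\to0$ convergence is guaranteed precisely when $\eps\kappa^3\to0$, which allows the forces to diverge. As an application, random feature networks with $K$ nodes trained on $J$ energies and no forces have expected observable error $\cO\big((K^{-1}+J^{-1/2})^{1/2}\big)$. The upper bound combines velocity averaging with dyadic subdivision of orbits, and the extremal perturbation is a bent stack of weak lenses.
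\end{abstract}

\maketitle

\section{Energy errors and force errors in Hamiltonian systems}

The quality of a machine learned potential is usually reported by two numbers, the root mean square errors of its energies and of its forces, and the training loss is a weighted sum of their squares. Huang, Plech\'a\v{c}, Sandberg and Szepessy \cite{HPSS} proved that correlation observables converge when both numbers tend to zero. Newton's equations contain only the forces, so one would expect the force error to be the decisive one. The present work determines how the two errors combine, and shows that the force error need not even stay bounded.

Let $d$ be the number of degrees of freedom, in applications three times the number of particles. We study the system
\begin{equation}\label{ham}
\dot x=p\,,\qquad \dot p=-\nabla V(x)\,,\qquad z=(x,p)\in\rset^{2d}\,,
\end{equation}
with Hamiltonian $H=|p|^2/2+V(x)$, flow $\Phi_t$ and Gibbs density $\mu=e^{-\beta H}/Z$. The position marginal of $\mu$ is written $\mu_x$. Throughout, $V\in C^2(\rset^d)$ satisfies
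\begin{equation}\label{assV}
\|\HESS V\|_{L^\infty}<\infty\,,\qquad \int_{\rset^d}e^{-\beta V(x)}\dd x<\infty\,.
\end{equation}
As in \cite{HPSS}, the potential is known outside a ball and the learned part is bounded. That is, we fix $R,M>0$ and consider approximate potentials $V+w$ with $w$ in
\[
\cW:=\{w\in C^2(\rset^d)\ :\ w(x)=0\mbox{ for }|x|\ge R\,,\ \|w\|_{L^\infty}\le M\}\,.
\]
No uniform bound on the derivatives of $w$ is imposed. The objects that belong to $V+w$ are written $\bar H$, $\bar\Phi_t$, $\bar Z$ and $\bar\mu$, and $\bE$ denotes integration against $\bar\mu$. The \emph{energy error} and the \emph{force error} are
\[
\eps_w:=\|w\|_{L^2(\mu_x)}\,,\qquad \kappa_w:=\|\nabla w\|_{L^2(\mu_x)}\,.
\]
For times $0\le t\le T$, with $T>0$ fixed, we compare the correlation observables
\[
\cC_{AB}(t):=\int_{\rset^{2d}}A\big(\Phi_t(z)\big)B(z)\,\mu(z)\dd z\,,\qquad
\bar\cC_{AB}(t):=\int_{\rset^{2d}}A\big(\bar\Phi_t(z)\big)B(z)\,\bar\mu(z)\dd z\,,
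\]
where $A,B\in C^1(\rset^{2d})$ have finite norm $\|A\|_*:=\|A\|_{L^2(\mu)}+\|\nabla_zA\|_{L^\infty}$. Momentum components are admissible observables.

Our question is: given the two errors separately, how wrong can $\bar\cC_{AB}$ be? The first theorem is an upper bound.

\begin{theorem}\label{thm:upper}
Assume \eqref{assV}. There is a constant $C$, depending only on $d,V,\beta,R,M$ and $T$, such that for all $w\in\cW$ and $0\le t\le T$
\begin{align}
|\cC_{AB}(t)-\bar\cC_{AB}(t)|&\le C\|A\|_*\|B\|_*\big(\eps_w+\eps_w^{1/2}(t\kappa_w)^{3/2}\big)\,,\label{weak}\\
\bE\big[|\Phi_t-\bar\Phi_t|^2\big]&\le C\big(\eps_w^2+\eps_w^{1/2}(t\kappa_w)^{3/2}\big)\,.\label{strong}
\end{align}
\end{theorem}

The second theorem says that \eqref{weak} cannot be improved for any potential $V$. Define the worst case error
\[
\mathcal E(\eps,\kappa):=\sup\big\{|\cC_{AB}(t)-\bar\cC_{AB}(t)|\ :\ w\in\cW,\ \eps_w\le\eps,\ \kappa_w\le\kappa,\ \|A\|_*,\|B\|_*\le1,\ 0\le t\le T\big\}\,.
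\]

\begin{theorem}\label{thm:sharp}
Assume \eqref{assV} and $d\ge2$.
\begin{description}
\item[{\rm (i)}] There are constants $c,C>0$ such that, for all $0<\eps\le1$ and $\kappa\ge\eps$,
\begin{equation}\label{law}
c\min\big(1,\eps+\eps^{1/2}\kappa^{3/2}\big)\le\mathcal E(\eps,\kappa)\le C\min\big(1,\eps+\eps^{1/2}\kappa^{3/2}\big)\,.
\end{equation}
\item[{\rm (ii)}] Let $A(z)=p_2$ be a momentum component. For every sufficiently small $t>0$ there is $c_t>0$ such that, for all $0<\eps\le1$ and $\kappa\ge\eps^{1/3}$, some $w\in\cW$ with $\eps_w\le\eps$ and $\kappa_w\le\kappa$ satisfies
\[
\cC_{AA}(t)-\bar\cC_{AA}(t)\ge c_t\min\big(1,\eps^{1/2}\kappa^{3/2}\big)\,.
\]
\end{description}
\end{theorem}

Nothing is lost by taking $\kappa\ge\eps$, since Poincar\'e's inequality gives $\eps_w\le C\kappa_w$. The law \eqref{law} has three regimes:
\[
\mathcal E(\eps,\kappa)\asymp
\begin{cases}
\eps\,, & \eps\le\kappa\le\eps^{1/3}\,,\\
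\eps^{1/2}\kappa^{3/2}\,, & \eps^{1/3}\le\kappa\le\eps^{-1/3}\,,\\
1\,, & \kappa\ge\eps^{-1/3}\,.
\end{cases}
\]
In the last two, the worst case is attained by the ordinary momentum autocorrelation.

\medskip
We apply Theorem~\ref{thm:upper} to the random Fourier feature networks of \cite{HPSS}, with the force term deleted from the loss. Let $\chi_0,\chi_1\in C_c^\infty(\rset^d)$ take values in $[0,1]$, with $\chi_0=1$ near the origin, $\chi_0(x)=0$ for $|x|\ge R$, and $\chi_1\chi_0=\chi_0$. Put $v:=\chi_1V$ and normalize the Fourier transform by $v(x)=\int\widehat v(\omega)e^{\ii\omega\cdot x}\dd\omega$. Draw frequencies $\omega_1,\dots,\omega_K$ from a probability density $\rho$ and data points $x^{(1)},\dots,x^{(J)}$ from $\mu_x$, all independently. The network and the resulting perturbation are
\begin{equation}\label{net}
\bar v(x)=\sum_{k=1}^K\eta_ke^{\ii\omega_k\cdot x}\,,\qquad w=\chi_0\,(\mathrm{Re}\,\bar v-v)\,,
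\end{equation}
where $\eta\in\mathbb C^K$ is the least norm solution of
\begin{equation}\label{opt}
\min\Big\{\frac1J\sum_{j=1}^J|\bar v(x^{(j)})-v(x^{(j)})|^2\ :\ K\sum_{k=1}^K|\eta_k|^2\le\Lambda^2\Big\}\,.
\end{equation}

\begin{theorem}\label{thm:rf}
Assume \eqref{assV}, that $|\widehat v|\le\Lambda\rho$, and that $\int|\omega|^{2s}\rho(\omega)\dd\omega<\infty$ for some $s\in[1,3/2]$. Then, with $\mathbb E$ the expectation over frequencies and data,
\[
\mathbb E\Big[\sup_{0\le t\le T}|\cC_{AB}(t)-\bar\cC_{AB}(t)|\Big]\le C\|A\|_*\|B\|_*\big(K^{-1}+J^{-1/2}\big)^{1-\frac{3}{4s}}\,,
\]
where $C$ is independent of $K$ and $J$.
\end{theorem}

The hypotheses of \cite[Theorem 1.1]{HPSS} imply ours with $s=3/2$, and the exponent is then $1/2$. Thus the rate obtained there from energies and forces holds with $J$ scalar labels in place of $(d+1)J$.

The closest earlier result is the perturbation argument in \cite{HPSS}, which in our notation bounds the observable error by $\cO(\eps_w+\kappa_w)$. The value of force labels, and the weak relation between force errors and the quality of simulations, have been studied empirically in \cite{CL,Fu}. Kang et al.\ \cite{Kang1,Kang2} analyze the work done by force errors and the leading order response to them. Ananth and Yue \cite{AY} show that in high dimension, without a uniform bound on the energy error, Langevin sampling can fail although both mean square errors are exponentially small. Our setting is complementary, since $d$ and $M$ are fixed.

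In kinetic theory it is a classical consequence of velocity averaging \cite{GLPS,DL} that one can pass to the limit in the Vlasov equation with bounded, weakly convergent force fields. Stronger oscillations change the limit: see \cite{FH} for periodic potentials, and \cite{KP} for weak random fields, where momentum diffusion appears in the scaling $\kappa\asymp\eps^{-1}$. By Theorem~\ref{thm:sharp} the first possible failure occurs much earlier, at $\kappa\asymp\eps^{-1/3}$. Champagnat and Jabin \cite{CJ} integrate the oscillations of a force along trajectories to prove well-posedness of \eqref{ham} for forces in $H^{3/4}\cap L^\infty$. Our quantity $\eps^{1/2}\kappa^{3/2}$ scales as the squared $H^{3/4}$ norm of the \emph{potential}, one derivative lower, and here only the perturbation is rough. We are not aware of an earlier two-sided estimate of the type \eqref{law}.

The proofs have two new ingredients. The first is a splitting of the local error of the flow into a part that is small in $L^2$ and a part that is small in $L^1$. It uses the Fourier argument of \cite{GLPS}, a fractional version of the pointwise Sobolev inequality of \cite{Haj} combined with invariance of the measure as in \cite{CDL}, and dyadic summation of averaged fields as in \cite{Gub,CG}. The second is a potential that guides orbits along curved channels in many directions at once. It is inspired by the channelling of particles in bent crystals \cite{Lind,Tsy}, and its analysis uses the quadratic invariant of Courant and Snyder \cite{CS}.

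Section~\ref{sec:overview} states these two ingredients as Theorems~\ref{thm:local} and \ref{thm:channel} and explains how they are used. Section~\ref{sec:model} describes the extremal perturbation, and Section~\ref{sec:proofs} contains the proofs.

\section{Overview of the tools for the proofs}\label{sec:overview}

\subsection{The local error estimate for Theorem~\ref{thm:upper}}
Over a short time $h$ the two flows separate by $\cO(h\kappa_w)$ in $L^2(\bar\mu)$. The next theorem improves on this when $w$ oscillates.

\begin{theorem}\label{thm:local}
Assume \eqref{assV}. For $w\in\cW$ and $0<h\le T$ there are functions $P_h,Q_h\ge0$ on $\rset^{2d}$ such that $|\bar\Phi_h-\Phi_h|\le P_h+Q_h$ and
\begin{equation}\label{PQ}
\bE[P_h^2]\le C\big(h\eps_w\kappa_w+h^3\kappa_w^2\big)\,,\qquad \bE[WQ_h]\le Ch^2\kappa_w^2\,,
\end{equation}
where $W:=(1+M+\bar H-\inf V)^{1/2}$ and $C$ depends only on $d,V,\beta,R,M$ and $T$.
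\end{theorem}

The term $h\eps_w\kappa_w$ bounds the mean square of the impulse that $w$ gives along a straight line with Gaussian velocity. The function $Q_h$ accounts for the rare orbits that are bent by $w$ itself, so that the cancellation along straight lines is lost.

Apart from terms of size $\eps_w$, the observable error will turn out to be quadratic in the error of the paths. Since energy conservation bounds the path error by $CW$, the part $Q_h$ enters only linearly. With $t=nh$, the local errors therefore add up to
\[
n^2\,\bE[P_h^2]+n\,\bE[WQ_h]=\cO\Big(n\,\eps_w\,t\kappa_w+\frac{(t\kappa_w)^2}{n}\Big)\,,
\]
and the choice $n\approx(t\kappa_w/\eps_w)^{1/2}$ gives the exponents in \eqref{weak}.

\subsection{Channelled orbits for Theorem~\ref{thm:sharp}}
If $B=A\circ\Phi_t$, then $\cC_{AB}(t)-\bar\cC_{AB}(t)$ equals $\frac12\bE[|A\circ\bar\Phi_t-A\circ\Phi_t|^2]$ up to $\cO(\eps_w)$. For a lower bound it is therefore enough to find a large set of deflected orbits, and the other orbits need not be analyzed. After magnifying a small neighbourhood of the origin, any potential is nearly flat and the following theorem applies.

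\begin{theorem}\label{thm:channel}
For $d\ge2$ there are constants $b,c,C>0$, depending only on $d$, with the following property. Suppose that $V$ has a bounded Hessian, that $|\nabla V|+\|\HESS V\|\le b^2$ on $[-5,5]^d$, and that
\begin{equation}\label{range}
0<\tau\le b^2\,,\qquad \tau^2/b\le N\le1/\tau\,.
\end{equation}
Then there is a smooth $w$, supported in $[-5,5]^d$, with
\begin{equation}\label{norms}
\|w\|_{L^\infty}\le C\tau\,,\qquad\|w\|_{L^2(\rset^d)}\le C\tau^2N^{1/2}\,,\qquad\|\nabla w\|_{L^2(\rset^d)}\le CN^{1/2}\,,
\end{equation}
and a set $\Gamma\subset[-5,5]^{2d}$ of Lebesgue measure at least $c\,\tau N$ on which the $p_2$-component of $\bar\Phi_1-\Phi_1$ is at least $b/2$.
\end{theorem}

With $\eps=\tau^2N^{1/2}$ and $\kappa=N^{1/2}$ we have $\tau N=\eps^{1/2}\kappa^{3/2}$, which matches the upper bound.

\section{A model perturbation}\label{sec:model}

\subsection{The bent stack of lenses}
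Let $b>0$ be small, let $\tau$ and $N$ satisfy \eqref{range}, and set $\theta:=\min(1,bN)$ and $\sigma:=\min(b,1/N)$. Then
\begin{equation}\label{par}
\theta/\sigma=N\,,\qquad\tau\le\sigma\le b\,,\qquad\tau^2\le\theta\le1\,,\qquad\mbox{and }\ \sigma=b\ \mbox{ if }\ \theta<1\,.
\end{equation}
Fix three smooth nonnegative functions: $m_0\in C_c^\infty(0,1)$ with integral one, a $1$-periodic function $U$ with $U(y)=y^2/2$ for $|y|\le1/4$, and $\chi\in C_c^\infty(-5,5)$ equal to one on $[-4,4]$. Define the pulse train and the bent coordinate
\[
m(\zeta):=\sum_{i\in\mathbb Z}\frac1\sigma\,m_0\Big(\frac{\zeta-i}{\sigma}\Big)\,,\qquad q(x):=x_2-\frac b2x_1^2\,,
\]
and let
\begin{equation}\label{lens}
w(x):=\tau^2\,m\Big(\frac{x_1}{\tau}\Big)\,U\Big(\frac{q(x)}{\tau^2}\Big)\,\chi\Big(\frac{q(x)}{\theta}\Big)\prod_{l=1}^d\chi(x_l)\,.
\end{equation}
The support of $w$ has measure $\cO(\sigma\theta)$. By \eqref{par},
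\[
|w|\le\frac{C\tau^2}{\sigma}\le C\tau\,,\qquad|\nabla w|\le C\Big(\frac{\tau}{\sigma^2}+\frac1\sigma+\frac{\tau^2}{\sigma\theta}\Big)\le\frac C\sigma\,,
\]
and \eqref{norms} follows.

\subsection{The three regimes}
The following picture is made rigorous in Section~\ref{sec:channel}. The potential \eqref{lens} consists of sheets of thickness $\sigma\tau$ at mutual distance $\tau$. Each sheet is a row of focusing lenses with width $\tau^2$ and focal length about $\tau$. For integers $j$ and $k$, the parabola $q=\tau^2j+k\tau x_1$ meets every sheet at the centre of a lens, and if $|k|\sigma$ is small it stays in that lens while it crosses the sheet. The lenses then keep nearby orbits close to the parabola, so these orbits turn by an angle of order $b$ in unit time.

There are about $\theta/\tau^2$ values of $j$ and $1/\sigma$ values of $k$, and each channel has phase space volume of order $\tau^3$. The total is $\tau N$. The table lists the orders of magnitude in three cases.
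\begin{center}
\begin{tabular}{llccc}
\toprule
$N$ & channels & $\eps$ & $\kappa$ & deflected volume\\
\midrule
$\tau^2/b$ & a bounded number & $\tau^3$ & $\tau=\eps^{1/3}$ & $\eps$\\
$1/b$ & at all positions, in one direction & $\tau^2$ & $1$ & $\eps^{1/2}$\\
$1/\tau$ & at all positions, in a cone of directions & $\tau^{3/2}$ & $\tau^{-1/2}=\eps^{-1/3}$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of the theorems}\label{sec:proofs}

In Sections~\ref{sec:local} and \ref{sec:upper} we write $\eps=\eps_w$, $\kappa=\kappa_w$ and $F=-\nabla w$. The orbits from a point $z$ are $z(s)=(x(s),p(s))=\Phi_s(z)$ and $\bar z(s)=(\bar x(s),\bar p(s))=\bar\Phi_s(z)$. Both vector fields are $C^1$ and globally Lipschitz, so the flows are global and $C^1$, and they preserve $\mu$ and $\bar\mu$ respectively. Constants in these two sections depend only on $d,V,\beta,R,M$ and $T$.

\subsection{Proof of Theorem~\ref{thm:local}}\label{sec:local}
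We proceed as follows.
\begin{description}
\item[\it Step 0] records the properties of the weight $W$.
\item[\it Step 1] estimates the impulse of $F$ along straight lines, and its variation from one line to another.
\item[\it Step 2] passes from straight lines to orbits by repeated bisection.
\item[\it Step 3] compares the two flows.
\end{description}

\begin{proof}
{\it Step 0 (The weight).} Let $L:=\|\HESS V\|_{L^\infty}$, so that $V(x+y)\le V(x)+\nabla V(x)\cdot y+L|y|^2/2$. Pairing $y$ with $-y$ gives $\int e^{-\beta V}\ge e^{-\beta V(x)}\int e^{-\beta L|y|^2/2}\dd y$. Hence $V$ is bounded from below, and we normalize $\inf V=0$. The choice $y=-\nabla V(x)/L$ then gives $|\nabla V|^2\le2LV$. Since $W^2\ge1+H$ and $e^{-\beta M}\le\bar Z/Z\le e^{\beta M}$, we obtain
\begin{equation}\label{weight}
W\circ\bar\Phi_s=W\,,\qquad 1+|p|+|\nabla V(x)|\le CW\,,\qquad W\bar\mu\dd z\le C\dd\nu\,,
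\end{equation}
where $\mathrm d\nu:=e^{-\beta|p|^2/4}\dd x\dd p$. The measure $\nu$ is invariant under the free flow $S_h(x,p):=(x+hp,p)$. On the ball $|x|\le R$ the density $\mu_x$ lies between two positive constants, so
\begin{equation}\label{leb}
\|w\|_{L^2(\rset^d)}\asymp\eps\,,\qquad\|F\|_{L^2(\rset^d)}\asymp\kappa\,.
\end{equation}
By invariance of $\bar\mu$,
\begin{equation}\label{D}
D_h(z):=\int_0^h|F(\bar x(s))|\dd s\quad\mbox{satisfies}\quad\bE[D_h^2]\le Ch^2\kappa^2\,.
\end{equation}

{\it Step 1 (Straight lines).} Equip $\rset^{2d}$ with the norms $|(x,p)|_h:=\max(|x|/h,|p|)$. They satisfy
\begin{equation}\label{contr}
|z|_{2h}\le|z|_h\,,\qquad|S_hz|_{2h}\le|z|_h\,.
\end{equation}
Define
\[
\Xi_h(x,p):=\int_0^hS_{h-s}\big(0,F(x+sp)\big)\dd s\,.
\]
We claim that there is a function $g_h\ge0$ such that
\begin{gather}
\int|\Xi_h|_h^2\dd\nu\le Ch\eps\kappa\,,\qquad\int g_h^2\dd\nu\le Ch^2\kappa^2\,,\label{avg}\\
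|\Xi_h(z)-\Xi_h(z')|_h\le|z-z'|_h^{1/2}\big(g_h(z)+g_h(z')\big)\qquad\mbox{for all }z,z'\,.\label{haj}
\end{gather}

For $\xi\ne0$, the image of $e^{-\beta|p|^2/4}\dd p$ under $p\mapsto\xi\cdot p$ has a density bounded by $C/|\xi|$. Plancherel's theorem on the real line therefore gives, for $\phi\in L^2(0,h)$,
\begin{equation}\label{planch}
\int_{\rset^d}\Big|\int_0^h\phi(s)e^{\ii s\xi\cdot p}\dd s\Big|^2e^{-\beta|p|^2/4}\dd p\le\frac{C}{|\xi|}\int_0^h|\phi(s)|^2\dd s\,.
\end{equation}
The position part of $\Xi_h$ divided by $h$, and the momentum part, both have the form $\int_0^h\phi(s)F(x+sp)\dd s$ with $|\phi|\le1$. The Fourier transform of this expression in $x$ is $\widehat F(\xi)\int_0^h\phi(s)e^{\ii s\xi\cdot p}\dd s$. By \eqref{planch}, Cauchy's inequality and \eqref{leb},
\[
\int|\Xi_h|_h^2\dd\nu\le Ch\int|\xi|\,|\widehat w(\xi)|^2\dd\xi\le Ch\eps\kappa\,.
\]

For $y=(y',y'')\in\rset^{2d}$ put $y^h:=(hy',y'')$. Passing from $\Xi_h(z)$ to $\Xi_h(z+y^h)-\Xi_h(z)$ multiplies $\phi(s)$, on the Fourier side, by $e^{\ii\xi\cdot(hy'+sy'')}-1$. This factor has modulus at most $2\min(1,h|\xi||y|)$. Define
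\[
g_h(z)^2:=C_d\int_{\rset^{2d}}\frac{|\Xi_h(z+y^h)-\Xi_h(z)|_h^2}{|y|^{2d+1}}\dd y\,,
\]
with a constant $C_d$ chosen below. The integral $\int\min(1,r^2|y|^2)|y|^{-2d-1}\dd y$ is a constant multiple of $r$, so \eqref{planch} yields
\[
\int g_h^2\dd\nu\le C\int|\widehat F(\xi)|^2\,\frac{h}{|\xi|}\,h|\xi|\dd\xi\le Ch^2\kappa^2\,.
\]

To prove \eqref{haj}, work in the coordinates $(x/h,p)$. Let $r\le\sqrt2\,|z-z'|_h$ be the Euclidean distance between $z$ and $z'$ in these coordinates, and consider the ball that has the segment $[z,z']$ as a diameter. Its volume is a constant times $r^{2d}$, and its points $z''$ are within distance $r$ of $z$. Hence the mean of $|\Xi_h(z'')-\Xi_h(z)|_h^2$ over the ball is at most $Cr\,g_h(z)^2/C_d$, and likewise for $z'$. Averaging the triangle inequality over $z''$ gives \eqref{haj} when $C_d$ is large enough.

{\it Step 2 (Bisection).} The impulse along the approximate orbit is
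\[
I_h(z):=\int_0^hS_{h-s}\big(0,F(\bar x(s))\big)\dd s\,,
\]
and we must estimate $r_h:=|I_h-\Xi_h|_h$. For $\ell>0$, Duhamel's formula and \eqref{weight} give
\begin{equation}\label{dev}
|\bar\Phi_\ell-S_\ell|_\ell\le|I_\ell|_\ell+\int_0^\ell|\nabla V(\bar x(s))|\dd s\le r_\ell+|\Xi_\ell|_\ell+C\ell W\,.
\end{equation}
Splitting the time integrals at $s=\ell$ shows that
\[
I_{2\ell}=S_\ell I_\ell+I_\ell\circ\bar\Phi_\ell\,,\qquad\Xi_{2\ell}=S_\ell\Xi_\ell+\Xi_\ell\circ S_\ell\,,
\]
and therefore
\[
I_{2\ell}-\Xi_{2\ell}=S_\ell(I_\ell-\Xi_\ell)+(I_\ell-\Xi_\ell)\circ\bar\Phi_\ell+\big(\Xi_\ell\circ\bar\Phi_\ell-\Xi_\ell\circ S_\ell\big)\,.
\]
Put $G_\ell:=g_\ell\circ\bar\Phi_\ell+g_\ell\circ S_\ell$. By \eqref{contr}, \eqref{haj} and \eqref{dev} we have, for any $\vartheta>0$,
\begin{equation}\label{rec}
\begin{split}
r_{2\ell}&\le r_\ell+r_\ell\circ\bar\Phi_\ell+G_\ell\big(r_\ell+|\Xi_\ell|_\ell+C\ell W\big)^{1/2}\\
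&\le(1+\vartheta)\big(r_\ell+r_\ell\circ\bar\Phi_\ell\big)+\Big(\vartheta|\Xi_\ell|_\ell+C(\ell W)^{1/2}G_\ell\Big)+\frac{G_\ell^2}{\vartheta}\,.
\end{split}
\end{equation}
The invariance of $W\bar\mu$ under $\bar\Phi_\ell$ and of $\nu$ under $S_\ell$, together with \eqref{weight} and \eqref{avg}, gives
\begin{equation}\label{G}
\bE[WG_\ell^2]\le C\ell^2\kappa^2\,,\qquad\bE\big[|\Xi_\ell|_\ell^2\big]\le C\ell\eps\kappa\,.
\end{equation}

For $j\ge0$ let $\ell_j:=2^{-j}h$ and $\vartheta_j:=2^{-3j/4}$. Denote the last two terms of \eqref{rec}, for $\ell=\ell_j$ and $\vartheta=\vartheta_j$, by $P^{(j)}$ and $Q^{(j)}$. For a function $f$ on phase space let $\Sigma_jf:=\sum_{0\le i<2^j}f\circ\bar\Phi_{i\ell_j}$. Since $\Sigma_{j-1}(f+f\circ\bar\Phi_{\ell_j})=\Sigma_jf$, applying $\Sigma_{j-1}$ to \eqref{rec} gives
\[
\Sigma_{j-1}r_{\ell_{j-1}}\le(1+\vartheta_j)\,\Sigma_jr_{\ell_j}+\Sigma_{j-1}P^{(j)}+\Sigma_{j-1}Q^{(j)}\,,\qquad j\ge1\,.
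\]
For the fixed function $w$, the force $F$ is bounded and Lipschitz. Thus $r_\ell\le C_w\ell^3W$ with a constant depending on $w$, and $\Sigma_jr_{\ell_j}\to0$ pointwise. As $\prod_j(1+\vartheta_j)<\infty$, iteration gives
\begin{equation}\label{rh}
r_h\le C\sum_{j\ge1}\Sigma_{j-1}P^{(j)}+C\sum_{j\ge1}\Sigma_{j-1}Q^{(j)}\,,
\end{equation}
with an absolute constant $C$. By invariance and \eqref{G},
\begin{equation}\label{sums}
\begin{split}
\|\Sigma_{j-1}P^{(j)}\|_{L^2(\bar\mu)}&\le C2^j\big(\vartheta_j(\ell_j\eps\kappa)^{1/2}+\ell_j^{3/2}\kappa\big)=C\big(2^{-j/4}(h\eps\kappa)^{1/2}+2^{-j/2}h^{3/2}\kappa\big)\,,\\
\bE\big[W\,\Sigma_{j-1}Q^{(j)}\big]&\le C2^j\vartheta_j^{-1}\ell_j^2\kappa^2=C2^{-j/4}h^2\kappa^2\,.
\end{split}
\end{equation}
Both bounds are summable in $j$.

{\it Step 3 (The two flows).} Gr\"onwall's inequality, with the Lipschitz constant of the exact vector field, gives $|\bar z(s)-z(s)|\le CD_h$ for $0\le s\le h$. Since
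\[
\bar\Phi_h-\Phi_h=I_h+\int_0^hS_{h-s}\big(0,\nabla V(x(s))-\nabla V(\bar x(s))\big)\dd s\,,
\]
it follows that $|\bar\Phi_h-\Phi_h|\le C(|\Xi_h|_h+r_h+hD_h)$. Insert \eqref{rh}, let $Q_h$ be the contribution of its second sum, and let $P_h$ be the rest. Then \eqref{PQ} follows from \eqref{D}, \eqref{G} and \eqref{sums}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
There are three steps.
\begin{description}
\item[\it Step 1] writes the observable error as two equilibrium integrals and an iterated integral along the orbit.
\item[\it Step 2] bounds the equilibrium integrals by the energy error.
\item[\it Step 3] bounds the iterated integral by means of Theorem~\ref{thm:local}.
\end{description}

\begin{proof}
{\it Step 1 (Error representation).} Assume $w\ne0$ and $\|A\|_*=\|B\|_*=1$. We start from the transport representation of \cite[Section 2.1]{HPSS}, and apply it to $B$ as well as to $A$. Put $A_s:=A\circ\Phi_{t-s}$, $B_s:=B\circ\Phi_{-s}$ and
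\[
\tilde z(s):=\Phi_{-s}(\bar z(s))\,,\qquad X(s):=A_s(\bar z(s))=A_0(\tilde z(s))\,,\qquad Y(s):=B_s(\bar z(s))=B(\tilde z(s))\,.
\]
The maps $\Phi_s$, $|s|\le T$, are uniformly Lipschitz, and $\frac{\mathrm d}{\mathrm ds}\tilde z=D\Phi_{-s}(\bar z)(0,F(\bar x))$. Hence
\begin{equation}\label{XY}
\dot X(s)=(F\cdot\nabla_pA_s)(\bar z(s))\,,\qquad|\dot X(s)|+|\dot Y(s)|\le C|F(\bar x(s))|\,.
\end{equation}
Since $\bar\cC_{AB}(t)=\bE[X(t)Y(0)]$, we have $\bar\cC_{AB}(t)-\cC_{AB}(t)=R_1+R_2-R_3$, where
\[
R_1:=\int A_0B\,(\bar\mu-\mu)\dd z\,,\quad R_2:=\int_0^t\bE[\dot X(s)Y(s)]\dd s\,,\quad R_3:=\bE\int_0^t\dot X(s)\big(Y(s)-Y(0)\big)\dd s\,.
\]

{\it Step 2 (Equilibrium integrals).} The function $\psi:=(1-e^{-\beta w})/\beta$ vanishes for $|x|\ge R$ and satisfies $|\psi|\le C|w|$. Moreover
\[
\bar\mu=\frac{Z}{\bar Z}(1-\beta\psi)\mu\,,\qquad\frac{\bar Z}{Z}=1-\beta\int\psi\mu\dd z=1+\cO(\eps)\,,\qquad F\bar\mu=-\frac{Z}{\bar Z}\,\mu\nabla\psi\,.
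\]
The norms $\|A_s\|_*$ and $\|B_s\|_*$ are bounded, which implies $|A_s|+|B_s|\le C(1+|p|)$ for $|x|\le R$. Consequently
\[
R_1=\Big(\frac{Z}{\bar Z}-1\Big)\cC_{AB}(t)-\beta\frac{Z}{\bar Z}\int A_0B\psi\mu\dd z=\cO(\eps)\,.
\]
By invariance of $\bar\mu$, followed by one integration by parts in $x$ and one in $p$,
\[
\begin{split}
\bE[\dot X(s)Y(s)]&=-\frac{Z}{\bar Z}\int\nabla\psi\cdot\nabla_pA_s\,B_s\mu\dd z\\
&=-\frac{Z}{\bar Z}\int\psi\,\big(\nabla_xA_s\cdot\nabla_p(B_s\mu)-\nabla_pA_s\cdot\nabla_x(B_s\mu)\big)\dd z\,.
\end{split}
\]
The second derivatives of $A_s$ cancel, so the identity extends by mollification from smooth functions to $A_s\in C^1$ with bounded gradient. The last integrand is bounded by $C|w|(1+|p|)^2\mu$. Thus $R_2=\cO(\eps)$.

{\it Step 3 (The iterated integral).} We may assume $t>0$. Let
\[
n:=\big\lceil(t\kappa/\eps)^{1/2}\big\rceil\,,\quad h:=\frac tn\,,\quad t_i:=ih\,,\quad P:=\sum_{i=0}^{n-1}P_h(\bar z(t_i))\,,\quad Q:=\sum_{i=0}^{n-1}Q_h(\bar z(t_i))\,.
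\]
The points $\tilde z(t_{i+1})$ and $\tilde z(t_i)$ are the images under $\Phi_{-t_{i+1}}$ of $\bar\Phi_h(\bar z(t_i))$ and $\Phi_h(\bar z(t_i))$. Theorem~\ref{thm:local} therefore gives
\begin{equation}\label{var}
\sum_{i=0}^{n-1}|\tilde z(t_{i+1})-\tilde z(t_i)|\le C(P+Q)\,.
\end{equation}
Conservation of $H$ and $\bar H$ gives $|p(s)|+|\bar p(s)|\le CW(z)$, and so $|\bar z(s)-z(s)|\le CW(z)$. Combining this with \eqref{var},
\begin{equation}\label{max}
\max_{0\le i\le n}|\tilde z(t_i)-z|\le C\min(W,P+Q)\,.
\end{equation}
Now write
\[
\int_0^t\dot X\,\big(Y-Y(0)\big)\dd s=\sum_{i=0}^{n-1}\big(X(t_{i+1})-X(t_i)\big)\big(Y(t_i)-Y(0)\big)+\sum_{i=0}^{n-1}\int_{t_i}^{t_{i+1}}\dot X\,\big(Y-Y(t_i)\big)\dd s\,.
\]
By \eqref{var} and \eqref{max}, the first sum is bounded in modulus by a constant times
\[
(P+Q)\min(W,P+Q)\le4P^2+2WQ\,,
\]
where the inequality is seen by separating the cases $Q\le P$ and $Q>P$. The same bound holds for $|\bar\Phi_t-\Phi_t|^2$, by \eqref{max}. By \eqref{XY}, the second sum is bounded in modulus by $C\sum_iD_h(\bar z(t_i))^2$. Using invariance of $\bar\mu$ and $W$, together with \eqref{PQ} and \eqref{D}, we conclude that
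\[
\begin{split}
|R_3|+\bE\big[|\bar\Phi_t-\Phi_t|^2\big]&\le C\big(n^2h\eps\kappa+n^2h^3\kappa^2+nh^2\kappa^2\big)\\
&\le C\Big(n\eps t\kappa+\frac{(t\kappa)^2}{n}\Big)\le C\big(\eps t\kappa+\eps^{1/2}(t\kappa)^{3/2}\big)\,.
\end{split}
\]
Finally $\eps t\kappa\le\max\big(\eps^2,\eps^{1/2}(t\kappa)^{3/2}\big)$ and $\eps\le M$. This proves \eqref{strong} and, with Step 2, \eqref{weak}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:channel}}\label{sec:channel}
We take $w$ from \eqref{lens}, for which \eqref{norms} has been verified. Four steps remain.
\begin{description}
\item[\it Step 1] chooses initial data and coordinates adapted to a channel.
\item[\it Step 2] reduces the dynamics to a Hill equation with slowly varying coefficients.
\item[\it Step 3] shows that the orbit stays in its channel.
\item[\it Step 4] estimates the volume and the deflection of these orbits.
\end{description}
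In this proof, subscripts on $x$ and $p$ denote coordinates, and we omit the bars on the orbit of $V+w$. The constants $C$, and those in $\cO(\cdot)$, depend only on $d$. The number $b$ is chosen small in terms of them.

\begin{proof}
{\it Step 1 (Channel coordinates).} Let $\mathcal S$ be the set of points with $x_1=0$ that satisfy
\[
\Big|\frac{x_2}{\tau^2}-j\Big|\le b\,,\quad\Big|\frac{p_2}{\tau p_1}-k\Big|\le b\,,\quad|p_1-1|\le b^2\,,\quad|x_l|\le1\mbox{ and }|p_l|\le b^2\ \mbox{ for }l\ge3\,,
\]
for some integers $|j|\le\theta/\tau^2$ and $|k|\le b^2/\sigma$. An interval $[-\lambda,\lambda]$ contains at least $\lambda$ integers. Hence the $(2d-1)$-dimensional measure of $\mathcal S$ is at least $c(b)\,\theta\tau/\sigma=c(b)\,\tau N$. By \eqref{par}, $|k|\tau\le b^2$, and $k=0$ if $\theta<1$.

Follow the orbit from a point of $\mathcal S$, with its integers $j$ and $k$, and define
\[
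\zeta:=\frac{x_1}{\tau}\,,\qquad\tilde p:=(p_1^2+2w)^{1/2}\,,\qquad E:=\frac{\tilde p^2+p_2^2}{2}\,,
\]
\[
y:=\frac{q(x)}{\tau^2}-j-k\zeta\,,\qquad u:=\frac1\tau\Big(\frac{p_2}{\tilde p}-bx_1\Big)-k\,,\qquad Y:=(y,u)\,.
\]
We use $\tilde p$ instead of $p_1$ in order to keep the large derivative $\partial_1w$ out of the equations. Initially $w=0$, so $|Y|\le2b$. Consider the maximal time interval on which
\begin{equation}\label{boot}
x_1<3\,,\qquad|Y|<b^{1/2}\,,\qquad|p_1-1|<1/2\,,\qquad|x_l|<2\ \mbox{ for }l\ge3\,.
\end{equation}
Its length is at most $6$, and $\zeta$ increases on it. We shall show that it ends with $x_1=3$.

On this interval $q=\tau^2(j+y)+k\tau x_1$ satisfies $|q|\le3\theta$, and $|x_2|\le3+5b$. Thus all cutoff functions in \eqref{lens} equal one near the orbit. Let $\xi$ be the fractional part of $\zeta$, and write $m=m(\zeta)$. Where $m\ne0$ we have $\xi\le\sigma$, so $|k\xi|\le b^2$. Since $q/\tau^2$ equals $y+k\xi$ modulo one, the orbit meets only the quadratic part of $U$, and
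\begin{equation}\label{won}
\partial_2w=m\,(y+k\xi)\,,\qquad w=\tfrac12\tau^2m\,(y+k\xi)^2\,,\qquad\tilde p-p_1=\cO(b\tau^2m)=\cO(b\tau)\,.
\end{equation}
The definition of $u$ gives $p_2/\tilde p=bx_1+\cO(b^2)$. Near the orbit $w$ depends only on $x_1$ and $x_2$. Therefore $\dot E=-p_1\partial_1V-p_2\partial_2V=\cO(b^2)$, and $\dot p_l=-\partial_lV=\cO(b^2)$ for $l\ge3$. It follows that
\begin{equation}\label{apriori}
2E,\ \tilde p,\ p_1=1+\cO(b^2)\,,\quad p_2=bx_1+\cO(b^2)\,,\quad p_l=\cO(b^2)\,,\quad|x_l|\le1+\cO(b^2)\quad(l\ge3)\,.
\end{equation}
In particular the last two conditions in \eqref{boot} hold with a margin.

{\it Step 2 (The Hill equation).} Let a prime denote $\mathrm d/\mathrm d\zeta=(\tau/p_1)\,\mathrm d/\mathrm dt$. Then
\begin{equation}\label{slow}
p_2'=-\frac{\tau}{p_1}\big(m\,(y+k\xi)+\partial_2V\big)\,,\qquad E'=-\tau\Big(\partial_1V+\frac{p_2}{p_1}\partial_2V\Big)\,.
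\end{equation}
From $\tilde p^2=2E-p_2^2$ we get $(p_2/\tilde p)'=(2Ep_2'-p_2E')/\tilde p^3$. Together with \eqref{won}, this gives
\begin{equation}\label{hill}
y'=u+\frac{p_2}{\tau}\Big(\frac1{p_1}-\frac1{\tilde p}\Big)=u+\cO(b\tau m)\,,\qquad u'=-a\,m\,(y+k\xi)+g\,,
\end{equation}
where
\[
a:=\frac{2E}{\tilde p^3p_1}=1+\cO(b^2)\,,\qquad g:=-b-a\,\partial_2V+\frac{p_2}{\tilde p^3}\Big(\partial_1V+\frac{p_2}{p_1}\partial_2V\Big)=\cO(b)\,.
\]
The function $m$ has integral one over a period. By \eqref{slow}, on a $\zeta$-interval of length at most one, $x$ and $p_2$ vary by $\cO(\tau)$ and $E$ varies by $\cO(b^2\tau)$. Since $p_2=\cO(b)$, the quantity $\tilde p$ varies by $\cO(b\tau)$, and so does $p_1$ by \eqref{won}. Using the bounds on $\nabla V$ and $\HESS V$, we find that
\begin{equation}\label{osc}
a\mbox{ and }g\mbox{ vary by }\cO(b\tau)\mbox{ on every $\zeta$-interval of length at most one.}
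\end{equation}

Let $a_i$, $g_i$ and $Y_i$ be the values at an integer $\zeta=i$. For $i\le\zeta\le i+1$, as long as \eqref{boot} holds, \eqref{hill} becomes
\[
Y'=\begin{bmatrix}0&1\\-a_im&0\end{bmatrix}Y+\begin{bmatrix}0\\g_i-a_ik\xi m\end{bmatrix}+\cO\big(b\tau(1+m)\big)\,.
\]
The coefficient matrix has bounded integral over a period. Hence its propagator, and the derivative of the propagator with respect to $a_i$, are bounded uniformly in $\sigma$. Variation of constants gives
\begin{equation}\label{map}
|Y(\zeta)|\le C(|Y_i|+b)\,,\qquad Y_{i+1}=\cM_iY_i+f_i+\cO(b\tau)\,.
\end{equation}
Here $\cM_i$ is the propagator over one period, $\det\cM_i=1$, and $f_i=\cO(b)$. Both $\cM_i$ and $f_i$ are functions of $(a_i,g_i)$ that do not otherwise depend on $i$ and have Lipschitz constants $\cO(1)$. By \eqref{osc},
\begin{equation}\label{drift}
\cM_{i+1}-\cM_i=\cO(b\tau)\,,\qquad f_{i+1}-f_i=\cO(b\tau)\,.
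\end{equation}

{\it Step 3 (Stability).} Recall that $\sigma\le b$. In the homogeneous equation, the pulse maps $(y,u)$ to $(y,u-y)+\cO(b|Y|)$, and the rest of the period maps $(y,u)$ to $(y+u,u)+\cO(b|Y|)$. Thus
\[
\cM_i=\begin{bmatrix}0&1\\-1&1\end{bmatrix}+\cO(b)\,.
\]
For small $b$ the quadratic form
\[
\|Y\|_i^2:=\det[\cM_iY,Y]=y^2-yu+u^2+\cO(b|Y|^2)
\]
defines a norm that is uniformly equivalent to $|Y|$. The matrix $\cM_i$ preserves this norm, because $\det\cM_i=1$. Also $I-\cM_i$ has a bounded inverse, so the fixed point $Y_i^*:=(I-\cM_i)^{-1}f_i$ is $\cO(b)$. By \eqref{drift}, $Y_{i+1}^*-Y_i^*=\cO(b\tau)$ and $\|\cdot\|_{i+1}\le(1+C\tau)\|\cdot\|_i$. Now \eqref{map} yields
\[
\|Y_{i+1}-Y_{i+1}^*\|_{i+1}\le(1+C\tau)\|Y_i-Y_i^*\|_i+Cb\tau\,.
\]
There are at most $3/\tau$ steps, and $Y_0-Y_0^*=\cO(b)$. Hence $|Y_i|\le Cb$ for all $i$, and by \eqref{map} we have $|Y|\le Cb$ as long as \eqref{boot} holds. If $b$ is so small that $Cb\le b^{1/2}/2$, the interval can end only with $x_1=3$. By \eqref{apriori} this happens after time $2$, and
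\begin{equation}\label{turn}
x_1(s)=s+\cO(b^2)\,,\qquad p_2(s)=bs+\cO(b^2)\,,\qquad0\le s\le2\,.
\end{equation}

{\it Step 4 (Volume and deflection).} Let $\Gamma:=\{\bar\Phi_s(z):z\in\mathcal S,\ 0\le s\le1\}\subset[-5,5]^{2d}$. The map $(s,z)\mapsto\bar\Phi_s(z)$ is injective, since $x_1$ increases along these orbits. By Liouville's theorem, its Jacobian is the initial value of $p_1$, which exceeds $1/2$. Therefore $\Gamma$ has measure at least $c(b)\tau N/2$.

For initial data in $\Gamma$, the component $p_2$ of the perturbed orbit increases by $b+\cO(b^2)$ in unit time, by \eqref{turn}. The exact orbit starts in $[-2,2]\times[-4,4]^{d-1}$ with momentum $(1,0,\dots,0)+\cO(b)$. It therefore stays in $[-5,5]^d$ for unit time, and its momentum changes by $\cO(b^2)$. For small $b$ the difference is at least $b/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
The upper bound in \eqref{law} follows from Theorem~\ref{thm:upper} and the estimate $|\cC_{AB}|+|\bar\cC_{AB}|\le(1+e^{2\beta M})\|A\|_*\|B\|_*$. The lower bounds take three steps.
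\begin{description}
\item[\it Step 1] relates the error of the momentum autocorrelation to the mean square deflection.
\item[\it Step 2] rescales Theorem~\ref{thm:channel} and proves (ii).
\item[\it Step 3] treats the range $\kappa\le\eps^{1/3}$.
\end{description}

\begin{proof}
{\it Step 1 (Autocorrelation and deflection).} Write $\Delta_{AB}(t):=\cC_{AB}(t)-\bar\cC_{AB}(t)$, and take $A=p_2$ and $B=A\circ\Phi_t$. For $\phi\in C_c^\infty(\rset^d)$,
\[
\beta\int\phi^2|\nabla V|^2\mu_x\dd x=\int\big(\phi^2\operatorname{tr}\HESS V+2\phi\nabla\phi\cdot\nabla V\big)\mu_x\dd x\,.
\]
Absorbing the last term by Young's inequality and letting $\phi$ increase to one shows that $\nabla V\in L^2(\mu_x)$. Since $B-A=-\int_0^t\partial_2V(x(s))\dd s$ and $D\Phi_t-I=\cO(t)$, we obtain $\|B-A\|_*\le Ct$. By invariance of $\bar\mu$,
\[
\bE\big[|A\circ\bar\Phi_t-A\circ\Phi_t|^2\big]=\bar\cC_{AA}(0)+\bar\cC_{BB}(0)-2\bar\cC_{AB}(t)=2\Delta_{AB}(t)-\Delta_{AA}(0)-\Delta_{BB}(0)\,,
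\]
where the second equality uses $\cC_{AA}(0)=\cC_{BB}(0)=\cC_{AB}(t)$. Moreover $\Delta_{AA}(t)=\Delta_{AB}(t)-\Delta_{A,B-A}(t)$. Applying Theorem~\ref{thm:upper} to $\Delta_{AA}(0)$, $\Delta_{BB}(0)$ and $\Delta_{A,B-A}(t)$ gives
\begin{equation}\label{auto}
\Delta_{AA}(t)\ge\tfrac12\bE\big[|A\circ\bar\Phi_t-A\circ\Phi_t|^2\big]-C\eps_w-Ct\,\eps_w^{1/2}(t\kappa_w)^{3/2}\,,
\end{equation}
with $C$ independent of $t\le T$ and $w\in\cW$.

{\it Step 2 (Rescaling).} For small $t>0$ the potential $x\mapsto V(tx)$ satisfies the hypothesis of Theorem~\ref{thm:channel}. Let $w^0$ and $\Gamma$ be given by that theorem, and set $w(x):=w^0(x/t)$. If $t$ and $\tau$ are below fixed positive thresholds, then $w\in\cW$. If $(x(s),p(s))$ is an orbit for $V(t\,\cdot)+w^0$, then $(tx(s/t),p(s/t))$ is an orbit for $V+w$, and the same holds without the perturbations. Thus $A\circ\bar\Phi_t-A\circ\Phi_t\ge b/2$ on the set $\{(tx,p):(x,p)\in\Gamma\}$, whose $\bar\mu$-measure is at least $ct^d\tau N$. By \eqref{norms},
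\[
\eps_w\le Ct^{d/2}\tau^2N^{1/2}\,,\qquad t\kappa_w\le Ct^{d/2}N^{1/2}\,,
\]
and \eqref{auto} becomes
\begin{equation}\label{low}
\Delta_{AA}(t)\ge(c-Ct)\,t^d\tau N-Ct^{d/2}\tau^2N^{1/2}\,,
\end{equation}
with $c$ and $C$ independent of $t$, $\tau$ and $N$. Fix any $t$ that is small enough for the above and satisfies $Ct\le c/2$.

Let $0<\eps\le1$ and $\kappa\ge\eps^{1/3}$. Replacing $\kappa$ by $\min(\kappa,\eps^{-1/3})$, we may assume $\eps^{1/2}\kappa^{3/2}\le1$. For $0<\lambda\le1$ choose
\[
\tau:=\lambda(\eps/\kappa)^{1/2}\,,\qquad N:=\lambda\kappa^2\,.
\]
Then
\[
\tau\le\lambda\,,\qquad\tau N=\lambda^2\eps^{1/2}\kappa^{3/2}\le1\,,\qquad\frac{\tau^2}{N}=\frac{\lambda\eps}{\kappa^3}\le\lambda\,,\qquad\tau^2N^{1/2}=\lambda^{5/2}\eps\le\lambda^{1/2}\tau N\,.
\]
If $\lambda$ is small, depending on $t$ but not on $\eps$ or $\kappa$, then \eqref{range} holds, $w\in\cW$, $\eps_w\le\eps$ and $\kappa_w\le\kappa$. Furthermore \eqref{low} gives $\Delta_{AA}(t)\ge\frac c4t^d\lambda^2\eps^{1/2}\kappa^{3/2}$. This proves (ii). It also proves the lower bound in (i) for $\kappa\ge\eps^{1/3}$, since then $\eps\le\eps^{1/2}\kappa^{3/2}$.

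{\it Step 3 (Smooth perturbations).} For $\eps\le\kappa\le\eps^{1/3}$ we need only $\mathcal E(\eps,\kappa)\ge c\eps$. Fix a nonzero $w_1\in\cW$ with $\eps_{w_1},\kappa_{w_1}\le1$. Take $A=1$, $B=w_1$ and $w=\lambda\eps w_1$ with $0<\lambda\le1$. Then $\eps_w\le\eps$, $\kappa_w\le\kappa$ and
\[
\Delta_{AB}(t)=\int w_1(\mu-\bar\mu)\dd z=\beta\lambda\eps\,\mathrm{Var}_\mu(w_1)+\cO(\lambda^2\eps^2)\,.
\]
The variance is positive, so a small fixed $\lambda$ gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rf}}
Step 1 bounds the energy error by the argument of \cite[Section 2.2]{HPSS}, with the constraint in \eqref{opt} in place of the penalties used there. Step 2 bounds the force error by interpolation.

\begin{proof}
{\it Step 1 (The energy error).} The constraint implies $\sum_k|\eta_k|\le\Lambda$, and $|v|\le\|\widehat v\|_{L^1}\le\Lambda$. Hence $w\in\cW$ with $M=2\Lambda$ for every realization. Let $\mathbb E_x$ denote integration against $\mu_x$ and $\widehat{\mathbb E}_J$ the mean over the data. The amplitudes $\widehat v(\omega_k)/(K\rho(\omega_k))$ are admissible in \eqref{opt}. At each $x$ they give an unbiased estimate of $v(x)$ with variance at most $\Lambda^2/K$. Therefore $\mathbb E\,\widehat{\mathbb E}_J|\bar v-v|^2\le\Lambda^2/K$.

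Write $\bar v-v=\sum_{k=0}^Kc_k\phi_k$, with $c_0=-1$, $\phi_0=v$, and $c_k=K^{1/2}\eta_k$, $\phi_k=K^{-1/2}e^{\ii\omega_k\cdot x}$ for $k\ge1$. Both $\sum_k|c_k|^2$ and $\sum_k|\phi_k(x)|^2$ are at most $1+\Lambda^2$. By Cauchy's inequality,
\[
(\mathbb E_x-\widehat{\mathbb E}_J)|\bar v-v|^2\le(1+\Lambda^2)\Big(\sum_{k,l=0}^K\big|(\mathbb E_x-\widehat{\mathbb E}_J)[\phi_k\phi_l^*]\big|^2\Big)^{1/2}\,.
\]
Given the frequencies, the data points are independent, so the double sum has expectation at most $(1+\Lambda^2)^2/J$. Since $|w|\le|\bar v-v|$, we obtain
\begin{equation}\label{gen}
\mathbb E[\eps_w^2]\le\Lambda^2K^{-1}+(1+\Lambda^2)^2J^{-1/2}\,.
\end{equation}

{\it Step 2 (The force error).} We have $\|\chi_0e^{\ii\omega\cdot x}\|_{H^s}\le C(1+|\omega|)^s$, and $\chi_0v\in C_c^2\subset H^s$. The constraint and Cauchy's inequality give
\[
\|w\|_{H^s}^2\le C+\frac{C\Lambda^2}{K}\sum_{k=1}^K(1+|\omega_k|)^{2s}\,,\qquad\mbox{so that}\qquad\mathbb E\big[\|w\|_{H^s}^2\big]\le C\,.
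\]
By \eqref{leb} and interpolation, $\kappa_w\le C\eps_w^{1-1/s}\|w\|_{H^s}^{1/s}$. Theorem~\ref{thm:upper} now gives
\begin{equation}\label{sob}
\sup_{0\le t\le T}|\cC_{AB}(t)-\bar\cC_{AB}(t)|\le C\|A\|_*\|B\|_*\Big(\eps_w+\eps_w^{2-\frac{3}{2s}}\|w\|_{H^s}^{\frac{3}{2s}}\Big)\,.
\end{equation}
By H\"older's inequality, the bracket has expectation at most
\[
\big(\mathbb E[\eps_w^2]\big)^{1/2}+\big(\mathbb E[\eps_w^2]\big)^{1-\frac{3}{4s}}\big(\mathbb E[\|w\|_{H^s}^2]\big)^{\frac{3}{4s}}\,.
\]
Since $1-\frac{3}{4s}\le\frac12$, the theorem follows from \eqref{gen}.
\end{proof}

\begin{remark}
Suppose that all we know about $w\in\cW$ is the loss bound $\eps_w^2+\alpha\kappa_w^2\le r^2\le1$, with a force weight $0<\alpha\le1$. By \eqref{law}, the worst case observable error is of order $\min(1,r+\alpha^{-3/4}r^2)$. Thus the rate $r$ is retained exactly when $\alpha\gtrsim r^{4/3}$, and convergence as $r\to0$ is guaranteed exactly when $\alpha r^{-8/3}\to\infty$.
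\end{remark}

\begin{remark}
By \eqref{sob}, the observable error is $\cO(\eps_w)$ on subsets of $\cW$ that are bounded in $H^{3/2}$. The exponent $3/2$ cannot be lowered when $d\ge2$. Indeed, the second derivatives of \eqref{lens} are $\cO(\tau^{-2}\sigma^{-1})$, so $\|w\|_{H^s}\le C\tau^{2-2s}N^{1/2}$ by interpolation. For $1\le s<3/2$, take $N=\tau^{4s-4}$ and let $\tau\to0$ with $t$ fixed. The perturbations are then bounded in $H^s$, their energy error is $\cO(\tau^{2s})$, and by \eqref{low} their observable error is at least $c\tau^{4s-3}$. Hence the power $2-\frac{3}{2s}$ in \eqref{sob} is sharp.
\end{remark}

\begin{remark}
The lower bounds concern the worst potential with given errors. They do not say that training produces such a potential, or that the statistical rates in Theorem~\ref{thm:rf} are optimal. The exponents in all three main theorems are independent of the dimension, but the constants depend on $d$ and $T$. The results are stated for the exact flow of the learned potential, and time discretization adds an error that is not considered here.
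\end{remark}

\end{document}
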